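# Saddle Points and Finite Termination in Scalable Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the iterative local algorithm (ILA) of Mirzazadeh, White, György and Schuurmans converges when its local optimizer may return saddle points. Their convergence theorem gives no rate. Under the same hypotheses we prove that the error after $m$ iterations is $o(1/m)$. If the objective grows with order $q$ around a unique solution, there is a threshold at $q=4$. For $q<4$, ILA stops at the exact solution after a number of iterations that we bound explicitly. For $q=4$ it converges linearly, and for $q>4$ its error is $O(m^{-q/(q-4)})$. Examples with $5\times5$ matrices show that the threshold and the exponents are optimal. Finite termination also holds for almost every linear perturbation of the objective.

## 1 Introduction

Metric learning fits a distance to data by optimizing over a positive semi-definite matrix $C$. For large problems it is common to write $C=QQ'$ and search locally over a thin factor $Q$ (Burer & Monteiro, 2003), adding columns whenever the search ends at a non-optimal point (Journée et al., 2010). Mirzazadeh et al. (2015) developed such a method, ILA, for metric learning and co-embedding. They showed that it terminates if every local search finds a local minimum. They also noted that saddle points could make the rank rise and fall indefinitely. For that case they proved convergence in the limit (their Proposition 2), leaving open the rate and whether an infinite loop can occur.

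Rates are known for related hybrid methods. Conditional gradient steps interleaved with local search give error $O(1/m)$ (Laue, 2012; Zhang et al., 2012; Yu et al., 2017), and Lee et al. (2024) obtain faster rates from proximal gradient steps under error bounds. These analyses ask only that the local search not increase the objective, so the hybrid inherits the rate of its convex step. Under growth of order $q$, the proximal gradient rate is linear for $q=2$ and $O(m^{-q/(q-2)})$ for $q>2$ (Bolte et al., 2017).

In this paper, we show that reaching any critical point, even a saddle, halves the growth order. The table summarizes the consequences. The rows involving $q$ assume a unique solution, or more generally that all solutions have the same rank.

| Growth order | Inherited from a convex step | ILA with saddle points (this paper) |
|---|---|---|
| none assumed | $O(1/m)$ | $o(1/m)$; no larger exponent holds |
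| $q=2$ | linear | finite termination |
| $2<q<4$ | $O(m^{-q/(q-2)})$ | finite termination |
| $q=4$ | $O(m^{-2})$ | linear; may never terminate |
| $q>4$ | $O(m^{-q/(q-2)})$ | $O(m^{-q/(q-4)})$, which is attained |

After proving the upper bounds, we construct objectives on which ILA is as slow as gradient descent on a prescribed function of one variable. This gives the lower bounds and shows that the infinite loop does occur. We end by showing that a random perturbation of the regularizer removes it. All bounds count outer iterations, each consisting of one eigenvector computation, one line search and one local search. We do not bound the cost of the local search.

## 2 Metric Learning

A learned squared distance has the form $\mathbf z'C\mathbf z$, where $\mathbf z\in\mathbb R^p$ is built from the features of two objects and $C\succeq0$. With a convex loss $L$ and trace regularization, the training problem is

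$$\min_{C\succeq0} f(C),\qquad f(C)=L(C)+\beta\operatorname{tr}(C),\quad\beta>0. \tag{1}$$

We work with symmetric $p\times p$ matrices and the trace inner product. The Frobenius, trace and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\rho(\cdot)$.

Throughout we keep the hypotheses of Proposition 2 of Mirzazadeh et al. (2015). The loss $L$ is continuously differentiable, it is convex and nonnegative on the cone, and $f$ is *$\nu$-smooth* for some $\nu>0$:

$$\|\nabla f(C+S)-\nabla f(C)\|_{\rm tr}\le\nu\rho(S)\qquad\text{for all }C,S\succeq0.$$

Integrating along a segment gives their Lemma 1,

$$f(C+S)\le f(C)+\langle\nabla f(C),S\rangle+\tfrac\nu2\rho(S)^2\qquad\text{for all }C,S\succeq0. \tag{2}$$

Since $f(C)\ge\beta\operatorname{tr}(C)$, the set $\mathcal K=\{C\succeq0:f(C)\le f(0)\}$ is compact. Hence the solution set $\mathcal S$ is nonempty and compact. We write $f^*$ for the optimal value and assume $0\notin\mathcal S$, since otherwise ILA stops immediately.

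Call $C\succeq0$ *critical* if $\nabla f(C)C=0$. For $C=QQ'$ this is equivalent to $\nabla f(QQ')Q=0$. By the KKT conditions, a critical $C$ is optimal exactly when $\nabla f(C)\succeq0$.

We say that $f$ has *growth of order* $q\ge2$ if, for some $\mu>0$,

$$f(C)-f^*\ge\mu\operatorname{dist}(C,\mathcal S)^q\qquad\text{for all }C\in\mathcal K, \tag{3}$$

with distance in the Frobenius norm. By compactness, such a bound near $\mathcal S$ extends to $\mathcal K$ after decreasing $\mu$. Strong convexity gives $q=2$. Higher orders arise in degenerate semi-definite problems (see Ding, 2026).

## 3 Criticality as an Error Bound

At a critical point the gradient vanishes on the range of $C$, so the error is controlled by the part of a solution lying outside that range. We show that this part is of second order in the distance to the solution.

Fix a solution $C^*=\sum_{i=1}^{d^*}\lambda_i\mathbf w_i\mathbf w_i'$, with orthonormal $\mathbf w_i$ and $\lambda_1\ge\dots\ge\lambda_{d^*}>0$. For $E\ge0$ define

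$$\Phi(E)=\max\Big\{\sum_i\lambda_i\theta_i:\ \theta\in[0,1]^{d^*},\ \sum_i\lambda_i^2\theta_i\le E\Big\}.$$

This fractional knapsack problem is solved by filling the smallest eigenvalues first. Put $T_i=\sum_{j\ge i}\lambda_j^2$ and $T_{d^*+1}=0$. Then $\Phi(0)=0$, and $\Phi$ has slope $1/\lambda_i$ on $(T_{i+1},T_i)$ and slope $0$ beyond $T_1$. In particular $\Phi$ is concave and nondecreasing. Its largest slope and the Cauchy–Schwarz inequality give

$$\Phi(E)\le\min\{E/\lambda_{d^*},\ \sqrt{d^*E}\}. \tag{4}$$

**Proposition 1.** *Let $C\succeq0$, $G=\nabla f(C)$, $\gamma=\max\{0,\lambda_{\max}(-G)\}$ and $\delta=\|C-C^*\|_F$. Let $P$ be the orthogonal projector onto the null space of $C$. Then*

1. *$\|PC^*\|_F\le\delta$ and $\operatorname{tr}(PC^*P)\le\Phi(\delta^2)$;*
2. *if $C$ is critical, $f(C)-f^*\le\langle-G,PC^*P\rangle\le\gamma\,\Phi(\delta^2)$; and*
3. *for any $C\succeq 0$, $f(C)-f^*\le\gamma\,\Phi(\delta^2)+3\sqrt p\,\|GC\|_F$.*

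*Proof.* **Part 1:** We have $PC^*=P(C^*-C)$, so $\|PC^*\|_F\le\delta$. With $\theta_i=\|P\mathbf w_i\|^2\in[0,1]$ this reads $\sum_i\lambda_i^2\theta_i\le\delta^2$. Also $\operatorname{tr}(PC^*P)=\sum_i\lambda_i\theta_i$, which is therefore at most $\Phi(\delta^2)$.

**Part 2:** Convexity gives $f(C)-f^*\le\langle G,C-C^*\rangle$. Since $GC=0$ and $G$ is symmetric, $\langle G,C\rangle=0$ and $G=PGP$. This proves the first inequality. The second follows from $-G\preceq\gamma I$ and Part 1.

**Part 3:** Let $\mathbf r_i=(C^*-C)\mathbf w_i=\lambda_i\mathbf w_i-C\mathbf w_i$, and now take $\theta_i=\min\{1,\|\mathbf r_i\|^2/\lambda_i^2\}$. Again $\sum_i\lambda_i^2\theta_i\le\delta^2$. If $\|\mathbf r_i\|\ge\lambda_i$, then $-\lambda_i\mathbf w_i'G\mathbf w_i\le\gamma\lambda_i\theta_i$. Otherwise,

$$-\lambda_i\mathbf w_i'G\mathbf w_i=-\frac{\mathbf r_i'G\mathbf r_i}{\lambda_i}-\frac{(\lambda_i\mathbf w_i+\mathbf r_i)'GC\mathbf w_i}{\lambda_i}\le\gamma\lambda_i\theta_i+2\|GC\mathbf w_i\|.$$

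Summing over $i$ gives $\langle-G,C^*\rangle\le\gamma\Phi(\delta^2)+2\sqrt p\|GC\|_F$. Add $\langle G,C\rangle\le\sqrt p\|GC\|_F$ and apply convexity. □

Part 2 is a matrix form of an estimate used for orthogonal matching pursuit (T. Zhang, 2011, Lemma A.3). Splitting a solution along the range of an iterate is also a known device (R. Y. Zhang, 2022; Garber, 2026), and the smallest positive eigenvalue of a solution enters the analysis of Garber (2025).

## 4 Algorithm

Algorithm 1 is ILA with its stopping tolerance set to zero. Line 7 states the two properties of the local optimizer used in the original convergence proof. Our upper bounds hold for every choice allowed by that line.

---

**Algorithm 1** Iterative local algorithm (Mirzazadeh et al., 2015)

1. Start with an empty $Q_0$, $C_0=0$ and $k=1$.
2. **For** $m=0,1,\dots$ repeat lines 3–8.
3. If $\nabla f(C_m)\succeq0$, **return** $C_m$.
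4. Take orthonormal eigenvectors $\mathbf u_1,\dots,\mathbf u_j$ for the $k$ largest positive eigenvalues of $-\nabla f(C_m)$, or for all positive eigenvalues if there are fewer. Set $U=\sum_i\mathbf u_i\mathbf u_i'$.
5. Choose $(a,b)$ minimizing $f(aC_m+bU)$ over $a,b\ge0$.
6. Set $Q_{\rm init}=[\sqrt a\,Q_m,\sqrt b\,\mathbf u_1,\dots,\sqrt b\,\mathbf u_j]$.
7. Find $Q_{m+1}$ of the same size such that $C_{m+1}=Q_{m+1}Q_{m+1}'$ is critical and $f(C_{m+1})\le f(Q_{\rm init}Q_{\rm init}')$.
8. Set $k=2j$.

---

Let $\Delta_m=f(C_m)-f^*$, with $\Delta_m=0$ after termination. Let $N\le\infty$ be the number of non-optimal iterates, which equals the number of local searches. The following is our main result.

**Proposition 2.** *Every run of ILA satisfies*

1. *$m\Delta_m\to0$.*

*Suppose also that* (3) *holds and that all solutions have the same rank $d^*$. Let $\lambda=\min_{C\in\mathcal S}\lambda_{d^*}(C)$, which is positive by compactness.*

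2. *If $q>4$, then for all $m\ge1$,*
$$\Delta_m\le\Big(\frac{2q\nu}{(q-4)\lambda^2\mu^{4/q}\,m}\Big)^{q/(q-4)}.$$
3. *If $q=4$, then $\Delta_{m+1}\le\max\{0,\,1-\mu\lambda^2/(2\nu)\}\,\Delta_m$.*
4. *If $2\le q<4$, then ILA terminates at an exact solution. If the solution is unique, with positive eigenvalues $\lambda_1,\dots,\lambda_{d^*}$, then*
$$N\le\frac{32\,\nu}{q(4-q)\,\mu}\sum_{i=1}^{d^*}\lambda_i^{2-q}. \tag{5}$$
*For $q=2$ this is $N\le8\nu d^*/\mu$, whatever the eigenvalues are.*

*Proof.* Suppose $C_m$ is not optimal. Let $\gamma_m=\lambda_{\max}(-\nabla f(C_m))>0$ and $\delta_m=\operatorname{dist}(C_m,\mathcal S)$. In line 4, $\rho(U)=1$ and $\langle-\nabla f(C_m),U\rangle\ge\gamma_m$. The line search may choose $a=1$ and $b=\gamma_m/\nu$, so (2) gives the first inequality in

$$\Delta_m-\Delta_{m+1}\ge\frac{\gamma_m^2}{2\nu}\ge\frac{\Delta_m^2}{2\nu\,\Phi(\delta_m^2)^2}. \tag{6}$$

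The second is Proposition 1(2), with $\Phi$ defined by the solution nearest to $C_m$. It applies because every iterate, including $C_0=0$, is critical.

**Part 1:** We may assume the run is infinite. By (4) and (6),

$$\frac1{\Delta_{m+1}}-\frac1{\Delta_m}\ge\frac{\Delta_m-\Delta_{m+1}}{\Delta_m^2}\ge\frac1{2\nu p\,\delta_m^2}.$$

The iterates lie in $\mathcal K$, so $\delta_m$ is bounded and $\Delta_m\to0$. Compactness then gives $\delta_m\to0$. Thus the increments of $1/\Delta_m$ tend to infinity, and so does $1/(m\Delta_m)$.

**Parts 2 and 3:** By (3) and (4), $\Phi(\delta_m^2)\le(\Delta_m/\mu)^{2/q}/\lambda$. For every $q\ge2$ and every non-optimal iterate, (6) therefore gives

$$\Delta_{m+1}\le\Delta_m(1-c\Delta_m^{\alpha}),\qquad\alpha=1-\frac4q,\quad c=\frac{\lambda^2\mu^{4/q}}{2\nu}. \tag{7}$$

For $q=4$ this is Part 3. For $q>4$ and $\Delta_{m+1}>0$, the inequality $(1-x)^{-\alpha}\ge1+\alpha x$ yields $\Delta_{m+1}^{-\alpha}\ge\Delta_m^{-\alpha}+\alpha c$. Hence $\Delta_m\le(\alpha cm)^{-1/\alpha}$, which is Part 2.

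**Part 4:** Now $\alpha<0$. Since $\Delta_{m+1}\ge0$, inequality (7) forces $\Delta_m^{-\alpha}\ge c$ at every non-optimal iterate. By Part 1 the run is finite.

To count iterations, we use the following observation. Let $\psi>0$ be such that $\psi(s)/s$ is nonincreasing. An iteration with $\Delta_m-\Delta_{m+1}\ge\Delta_m^2/(2\nu\psi(\Delta_m)^2)$ satisfies $\int_{\Delta_{m+1}}^{\Delta_m}\psi(s)^2s^{-2}ds\ge1/(2\nu)$. These intervals do not overlap, so the number of such iterations is at most

$$2\nu\int_0^\infty\frac{\psi(s)^2}{s^2}\,ds. \tag{8}$$

If the solution is unique, $\Phi$ does not depend on $m$. Take $\psi(s)=\Phi((s/\mu)^{2/q})$. This function is concave and vanishes at zero, so $\psi(s)/s$ is nonincreasing. By (3) and (6), the observation covers all $N$ iterations. Substituting $s=\mu E^{q/2}$ gives

$$N\le\frac{q\nu}\mu\int_0^\infty\Phi(E)^2E^{-1-q/2}\,dE.$$

Hardy's inequality (Hardy et al., 1952, Theorem 330) states that, for $g\ge0$ and $r>1$,

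$$\int_0^\infty\Big(\int_0^Eg\Big)^2E^{-r}dE\le\frac4{(r-1)^2}\int_0^\infty g(E)^2E^{2-r}dE.$$

Apply it with $g$ the slope of $\Phi$ and $r=1+q/2$. Since $E^{1-q/2}$ is nonincreasing and $T_i-T_{i+1}=\lambda_i^2$,

$$N\le\frac{16\nu}{q\mu}\sum_i\frac1{\lambda_i^2}\int_{T_{i+1}}^{T_i}E^{1-q/2}dE\le\frac{16\nu}{q\mu}\sum_i\frac1{\lambda_i^2}\int_0^{\lambda_i^2}E^{1-q/2}dE.$$

The last integral equals $2\lambda_i^{4-q}/(4-q)$, which proves (5). □

The same argument bounds the width of the factor when columns are added one at a time. Let $\nu_1$ be any positive constant for which (2) holds for all $S\succeq0$ of rank one. One can take $\nu_1=\nu$, or a Lipschitz constant of $\nabla f$ in the Frobenius norm.

**Corollary 1.** *If $k$ is held at $1$, Proposition 2 holds with $\nu_1$ in place of $\nu$. In particular, with a unique solution and $q=2$, the factor never has more than $8\nu_1d^*/\mu$ columns.*

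*Proof.* Smoothness enters only through (2) with $S=bU$, which now has rank one. Each iteration adds one column. □

To reach a given accuracy, approximate criticality is enough.

**Corollary 2.** *Suppose the solution is unique and* (3) *holds with $q<4$. Fix $\varepsilon>0$, and replace criticality in line 7 by $\|\nabla f(C_{m+1})C_{m+1}\|_F\le\varepsilon/(6\sqrt p)$. Then ILA reaches $\Delta_m\le\varepsilon$ within four times the number of iterations in* (5)*, independently of $\varepsilon$.*

*Proof.* While $\Delta_m>\varepsilon$, Proposition 1(3) shows that $\gamma_m>0$ and $\Delta_m/2\le\gamma_m\Phi(\delta_m^2)$. So the algorithm does not stop, and $\Delta_m-\Delta_{m+1}\ge\Delta_m^2/(8\nu\Phi(\delta_m^2)^2)$. Repeat the count with $4\nu$ in place of $\nu$. □

Mirzazadeh et al. obtain about $\log d^*$ iterations if the local optimizer returns rank-deficient local minima at all widths above $d^*$, and if enough eigenvectors are available to keep doubling. On well-conditioned problems, weighting the new columns gives a logarithmic count without either assumption.

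**Corollary 3.** *Suppose the solution $C^*$ is unique,* (3) *holds with $q=2$, and $\nabla f$ is $\ell$-Lipschitz on the cone in the Frobenius norm. Modify ILA to use $k=2^m$ in iteration $m$, and to multiply each $\mathbf u_i$ by the square root of its eigenvalue before forming $U$. Then*

$$N\le\lceil\log_2d^*\rceil+\frac{4\ell}\mu\Big(1+\ln\frac{\|C^*\|_F}\lambda\Big).$$

*This is $O(\log d^*)$ when $\ell/\mu$ is bounded and $\lambda_1/\lambda$ is polynomial in $d^*$.*

*Proof.* Consider a non-optimal iterate with $2^m\ge d^*$, and write $G=\nabla f(C_m)$. Now $\langle-G,U\rangle=\|U\|_F^2$, so the choice $a=1$, $b=1/\ell$ gives $\Delta_m-\Delta_{m+1}\ge\|U\|_F^2/(2\ell)$.

The matrix $PC^*P$ of Proposition 1 is positive semi-definite with rank at most $d^*$. The trace inequality $\langle A,B\rangle\le\sum_i\lambda_i(A)\lambda_i(B)$ for decreasingly ordered eigenvalues, followed by Cauchy–Schwarz, gives $\Delta_m\le\|U\|_F\|PC^*P\|_F$. Let $R=\|C^*\|_F$. By Proposition 1(1), (3) and (4),

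$$\|PC^*P\|_F\le\psi(\Delta_m),\qquad\psi(s)=\min\{R,\ \sqrt{s/\mu},\ s/(\mu\lambda)\}.$$

Apply (8) with $\ell$ in place of $\nu$. Splitting at $\mu\lambda^2$ and $\mu R^2$ shows that the integral equals $(2+2\ln(R/\lambda))/\mu$. □

The closest termination result we know is that of Denoyelle et al. (2019) for the sliding Frank–Wolfe method over measures. It assumes a nondegenerate dual certificate and gives no iteration bound, whereas Proposition 2 requires no strict complementarity. For sparse vectors, T. Zhang (2011) proved an accuracy-independent count for orthogonal matching pursuit by grouping coefficients by size, and that argument motivated our use of $\Phi$. There the selected coordinates are kept, while line 7 may rotate or discard columns. For polynomial losses, termination alone also follows from the finiteness of the set of critical values.

Frank–Wolfe variants for matrices converge linearly under quadratic growth and various further conditions (Allen-Zhu et al., 2017; Ding et al., 2020; Garber, 2025, 2026), and Pokutta (2026) improves on the $1/m$ rate under a local sharpness condition. These methods do not call a nonconvex local optimizer, so their iteration costs are not comparable with those of ILA.

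For strongly convex $f$ with condition number $\kappa$, Corollary 1 gives width $16\kappa d^*$ using only first-order critical points. The landscape theorem of R. Y. Zhang (2022) needs second-order points and width above $(\kappa-1)^2d^*/4$. Rank $O(\kappa d^*)$ is also achieved by thresholding methods (Liu & Barber, 2020), whose guarantee is linear convergence.

## 5 Worst-case Computational Complexity

Recursion (7) behaves like gradient descent on $y\mapsto y^{q/2}$, where $y$ represents the squared distance to the solution. We now show that ILA can be this slow.

Let $\varphi$ be convex and differentiable on $[0,\frac12]$, with $\varphi(0)=0$ and $\varphi>0$ elsewhere. Assume that its derivative $\dot\varphi$ is $\frac12$-Lipschitz and that $\dot\varphi(\frac12)<\frac12$. Extend $\varphi$ to $[0,\infty)$ by its tangent at $\frac12$. Run gradient descent for as long as the iterates are positive:

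$$y_0=\tfrac12,\qquad g_n=\dot\varphi(y_n),\qquad y_{n+1}=y_n-g_n.$$

Let $J=\{n:y_{n+1}>0\}$. For a matrix $C$, write $y(C)=\operatorname{tr}(C)-C_{11}$.

**Proposition 3.** *There is an absolute constant $\nu_0$ with the following property. For every such $\varphi$ and every $\beta>0$, there is a $\nu_0$-smooth instance of* (1) *with $p=5$ and unique solution $C^*=\mathbf e_1\mathbf e_1'$ such that*

1. *$f(C)-f^*\ge(\operatorname{tr}C-1)^2+\varphi(y(C))$ for all $C\succeq0$; and*
2. *some run of ILA has $\operatorname{rank}(C_m)\le1$ and $\Delta_m\ge\varphi(y_m)$ for all $m\in J$.*

*Proof.* **Part 1 (affine pieces):** On $J$ the numbers $g_n$ are nonincreasing and satisfy $0<g_n<y_n$. We need two elementary inequalities:

$$\varphi(y_{n+1})\le\varphi(y_n)-\tfrac34g_n^2\qquad(n\in J), \tag{9}$$

$$\varphi(t)-\varphi(s)-\dot\varphi(s)(t-s)\ge(\dot\varphi(t)-\dot\varphi(s))^2\qquad(s,t\in[0,\tfrac12]). \tag{10}$$

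The first is the descent lemma. The left side of the second is the area under $|\dot\varphi(\cdot)-\dot\varphi(s)|$ between $s$ and $t$. By the Lipschitz bound, this region contains a triangle of height $|\dot\varphi(t)-\dot\varphi(s)|$ and base twice that.

Take the unit vectors $\mathbf v(y)$ of Lemma 1 in the appendix. Set $Z_n=\mathbf v(y_n)\mathbf v(y_n)'$ and $\sigma_{mn}=1-\langle Z_m,Z_n\rangle$. Then $y(Z_n)=y_n$ and $|y_m-y_n|\le720\,\sigma_{mn}$. Put $M=1200$, $\eta=1/(32M^2)$ and $F_n=\varphi(y_n)+g_n^2/2$. Define the affine functions

$$A_n(C)=F_n-Mg_n\langle I-Z_n,C\rangle\qquad(n\in J),$$

$$B_s(C)=\varphi(s)+\dot\varphi(s)\,(y(C)-s)\qquad(0\le s\le\tfrac12).$$

The $A_n$ will make the $Z_n$ critical, and the $B_s$ will limit the line search.

Write $D(A,B)=\frac\eta2\|\nabla A-\nabla B\|_F^2$. The gradients are $\nabla A_n=-Mg_n(I-Z_n)$ and $\nabla B_s=\dot\varphi(s)(I-C^*)$. Each projector here has Frobenius norm $2$, and $\langle I-Z_m,I-Z_n\rangle=4-\sigma_{mn}$. Therefore

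$$D(A_m,A_n)=\tfrac1{16}(g_m-g_n)^2+\tfrac1{32}g_mg_n\sigma_{mn}, \tag{11}$$

$$D(A_n,B_s)\le\frac{(Mg_n+\dot\varphi(s))^2}{16M^2}\le\tfrac12g_n^2+(\dot\varphi(s)-g_n)^2. \tag{12}$$

If $\dot\varphi(s)\le g_n$, the middle expression in (12) is at most $g_n^2/4$. Also $D(B_0,B_s)\le(\dot\varphi(s)-\dot\varphi(0))^2$.

**Part 2 (domination):** Say that a member $A$ of this family *dominates at* $X$ if $A(X)-B(X)\ge D(A,B)$ for every member $B$. We verify three cases.

*(a) $A_m$ dominates at $Z_m$.* We have $A_m(Z_m)=F_m$. The comparison with $B_s$ follows from (10) and (12). The comparison with $A_n$ requires

$$F_m-F_n+Mg_n\sigma_{mn}\ge D(A_m,A_n).$$

For $n>m$ this follows from (11), because $F_m-F_n\ge(g_m^2-g_n^2)/2\ge(g_m-g_n)^2/2$. For $n<m$, put $x=y_n-y_m\le720\sigma_{mn}$. Then $0\le g_n-g_m\le\min\{g_n,x/2\}$, and convexity gives $F_n-F_m\le g_nx+g_n(g_n-g_m)\le\frac32g_nx$. Hence

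$$F_n-F_m+D(A_m,A_n)\le\big(\tfrac32+\tfrac1{32}\big)g_nx+g_n\sigma_{mn}\le Mg_n\sigma_{mn}.$$

*(b) $B_0$ dominates at $C^*$.* We have $B_0(C^*)=0$, and (10) handles each $B_s$. Using $\varphi(y_n)\le g_ny_n$ and $\dot\varphi(0)\le g_n\le y_n$, we get

$$-A_n(C^*)=Mg_ny_n-F_n\ge(M-\tfrac32)g_n^2\ge D(A_n,B_0).$$

*(c) $A_0$ dominates at $0$.* Since $B_s(0)\le0$ and $\dot\varphi(s)\le g_0$, we have $A_0(0)-B_s(0)\ge g_0^2/2\ge D(A_0,B_s)$. For $n\ge1$, (9) and (11) give $F_0-F_n\ge\frac34g_0^2\ge D(A_0,A_n)$.

**Part 3 (the objective):** By Lemma 2 in the appendix, there is a convex $h$ with $(1/\eta)$-Lipschitz gradient that lies above every member of the family. Wherever a member dominates, $h$ has the same value and gradient as that member. Define

$$L(C)=h(C)+(\operatorname{tr}C-1-\beta/2)^2,$$

so that $f(C)=h(C)+(\operatorname{tr}C-1)^2+\beta+\beta^2/4$.

On the cone, $h(C)\ge\sup_sB_s(C)=\varphi(y(C))\ge0$, so $L\ge0$. By (b), $h(C^*)=0$. Thus $f^*=\beta+\beta^2/4$ and the first claim holds. Every solution has $\operatorname{tr}C=1$ and $y(C)=0$, and so equals $C^*$. Since $\|\cdot\|_{\rm tr}\le\sqrt5\|\cdot\|_F\le5\rho(\cdot)$, the function $f$ is $\nu_0$-smooth with $\nu_0=5/\eta+50$.

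**Part 4 (the run):** By (a) and (c),

$$f(Z_m)-f^*=F_m,\qquad\nabla f(Z_m)=-Mg_m(I-Z_m),$$

$$f(0)-f^*=F_0+1,\qquad\nabla f(0)=-Mg_0(I-Z_0)-2I.$$

Each $Z_m$ is therefore critical and non-optimal. We show that $0,Z_1,Z_2,\dots$ is an allowed sequence of iterates.

In iteration $m$ the selected eigenvectors are orthogonal to $\mathbf v(y_m)$. For $m=0$ this uses $k=1$. So every candidate in the line search has the form $X=aZ_m+S$, where $a\ge0$, $S\succeq0$ and $SZ_m=0$, with $a=0$ when $m=0$. Since $\|(I-Z_m)\mathbf e_1\|^2=y_m\le\frac12$, we have $S_{11}\le y_m\operatorname{tr}S$, and hence $y(S)\ge y_m\operatorname{tr}S$. With $t=\operatorname{tr}X$, it follows that $y(X)\ge ty_m$. Using $h\ge B_{y_m}$,

$$f(X)-f^*\ge\varphi(y_m)+g_my_m(t-1)+(t-1)^2\ge\varphi(y_m)-\tfrac14g_m^2.$$

If $m+1\in J$, the right side is at least $F_{m+1}$, by (9) and $g_{m+1}\le g_m$. Line 7 may therefore return $[\mathbf v(y_{m+1}),\mathbf 0,\dots,\mathbf 0]$, which gives $C_{m+1}=Z_{m+1}$. □

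**Corollary 4.** *There are instances with a unique solution and growth of order $q$, and runs on them, as follows.*

1. *For $q=4$ and $p=5$, ILA never terminates and $\Delta_m\ge\frac1{32}(\frac9{16})^m$ for all $m$.*
2. *For each $q>4$ and $p=5$, $\Delta_m\ge c_q(m+1)^{-q/(q-4)}$ for all $m$, with $c_q>0$. Hence Proposition 2(1) cannot be improved to $O(m^{-1-\varepsilon})$ for any fixed $\varepsilon>0$.*
3. *For $q=2$, any $d^*$ and arbitrarily small $\mu$, one has $\nu_1=\nu_0$ and the single-column algorithm takes $N\ge d^*/(8\mu)$ iterations. Hence the bound in Corollary 1 is tight up to an absolute constant.*

*Proof.* For $C\succeq0$ we have $\|C\|_F\le\operatorname{tr}C$, so

$$\|C-C^*\|_F^2\le(\operatorname{tr}C-1)^2+2y(C). \tag{13}$$

**Parts 1 and 2:** Let $r=q/2\ge2$ and $\varphi(y)=y^r/(2r^2)$ on $[0,\frac12]$. Then $\dot\varphi$ is $\frac12$-Lipschitz and $y_{n+1}\ge y_n/2$, so $J$ contains every $n\ge0$. Because $\mathcal K$ is bounded, (13) and Proposition 3(1) give growth of order $q$.

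For $r=2$ we have $y_m=\frac12(\frac34)^m$, which proves Part 1. For $r>2$, the mean value theorem gives

$$y_{n+1}^{2-r}-y_n^{2-r}\le(r-2)(y_n/2)^{1-r}g_n\le2^{r-2}.$$

Thus $y_m\ge\frac12(m+1)^{-1/(r-2)}$, and Part 2 follows because $r/(r-2)=q/(q-4)$.

**Part 3:** Fix an integer $n_0\ge3$, and let $\mu=1/(4n_0+4)$ and $\varphi(y)=2\mu y$. Then $J=\{0,\dots,n_0-1\}$. By (13), the function $f$ of Proposition 3 has quadratic growth with constant $\mu$ on the whole cone. For a matrix of order $5d^*$ with $5\times5$ blocks $C^{ij}$, define

$$\hat f(C)=\sum_if(C^{ii})+\sum_{i\ne j}\|C^{ij}\|_F^2.$$

This is an instance of (1) with a unique solution of rank $d^*$ and the same $\mu$. For a unit vector with blocks $\mathbf u^i$, its curvature along $\mathbf u\mathbf u'$ is at most $\nu_0\sum_i\|\mathbf u^i\|^4+2\sum_{i\ne j}\|\mathbf u^i\|^2\|\mathbf u^j\|^2\le\nu_0$.

Consider block diagonal iterates with blocks in $\{0,Z_1,\dots,Z_{n_0-1}\}$. They are critical and non-optimal. The top eigenvalue of the negative gradient is $2\mu M+2$ in a zero block and $2\mu M$ in every other block. Unless all blocks equal $Z_{n_0-1}$, a top eigenvector can therefore be chosen inside a block that has not reached $Z_{n_0-1}$.

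Scaling by $a$ cannot lower the value of any other block, by convexity and criticality. So Part 4 of the preceding proof lets line 7 advance the chosen block by one position and keep the others. The result has rank at most the number of iterations performed, so it fits in the available width. This gives $N\ge d^*(n_0-1)\ge d^*/(8\mu)$. □

## 6 Case Study: Perturbed Regularization

A growth condition may be hard to verify for a given co-embedding loss. It holds with probability one if the regularizer $\beta\operatorname{tr}(C)$ is replaced by $\langle\beta I+W,C\rangle$, where $W$ is arbitrarily small and drawn from a density. Generic quadratic growth is known (see Drusvyatskiy & Lewis, 2011), and we include the short argument.

**Corollary 5.** *Under the hypotheses of Section 2, without* (3)*, for Lebesgue-almost every symmetric $W$ with $\rho(W)<\beta$, every run of ILA on $f_W=f+\langle W,\cdot\rangle$ terminates at the exact minimizer of $f_W$.*

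*Proof.* The function $f_W$ is a $\nu$-smooth instance of (1), with parameter $\beta-\rho(W)$ and nonnegative loss $L+\langle W+\rho(W)I,\cdot\rangle$. Its optimal value $V(W)$ is finite and concave on the open set $\{\rho(W)<\beta\}$.

By Alexandrov's theorem (Evans & Gariepy, 1992, Section 6.4), a finite concave function has a second-order expansion almost everywhere. At such a $W$, with $\bar C=\nabla V(W)$, there is $c>0$ such that

$$V(W+H)\ge V(W)+\langle\bar C,H\rangle-c\|H\|_F^2$$

for all small $H$. Choose $0<\tau\le1/(2c)$ so that this applies to $H=-\tau(C-\bar C)$ for every $C$ in the compact set $\{C\succeq0:f_W(C)\le f_W(0)\}$. For those $C$,

$$f_W(C)\ge V(W+H)-\langle H,C\rangle\ge V(W)+\tfrac\tau2\|C-\bar C\|_F^2.$$

So $\bar C$ is the unique solution and (3) holds with $q=2$. If $\bar C=0$, ILA stops at once. Otherwise Proposition 2(4) applies. □

## 7 Conclusion

The local search in ILA improves its convergence even when it ends at a saddle point, because criticality turns growth of order $q$ into effective growth of order $q/2$. This gives finite termination below quartic growth and optimal convergence orders from quartic growth onward. Infinite loops exist, but almost every linear perturbation removes them. When the solutions have different ranks, the $o(1/m)$ bound still applies, but we have not determined the sharp rates under growth.

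## A Two Auxiliary Lemmas

The first lemma separates critical points whose objective values are close. It uses a digit construction in the spirit of Whitney (1935) and Assouad (1983).

**Lemma 1.** *There are unit vectors $\mathbf v(y)\in\mathbb R^5$, for $0\le y\le\frac12$, with first coordinate $\sqrt{1-y}$ and*

$$1-(\mathbf v(y)'\mathbf v(\hat y))^2\ge|y-\hat y|/720\qquad\text{for all }y,\hat y.$$

*Proof.* For each $y$ fix a base-8 expansion $y=\sum_{j\ge1}a_j8^{-j}$. Let $\mathbf b(a)\in\{0,1\}^3$ list the binary digits of $a$, let $\tau=8^{-1/2}$, and set $\mathbf z(y)=\frac13\sum_j\tau^j\mathbf b(a_j)$. Then $\mathbf z(0)=\mathbf 0$. If $a_j$ is the first nonzero digit of $y$, then

$$\|\mathbf z(y)\|\le\frac{\tau^j}{\sqrt3\,(1-\tau)}\le\tau^j\le\sqrt y.$$

So $\mathbf v(y)=\big(\sqrt{1-y},\ \mathbf z(y),\ \sqrt{y-\|\mathbf z(y)\|^2}\big)$ is a unit vector with nonnegative entries.

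If the expansions of $y$ and $\hat y$ first differ at position $j$, then $|y-\hat y|\le8^{1-j}$. In addition, some coordinate of $\mathbf z(y)-\mathbf z(\hat y)$ has absolute value at least $\frac13\tau^j\big(1-\frac\tau{1-\tau}\big)\ge0.15\,\tau^j$. Hence $\|\mathbf v(y)-\mathbf v(\hat y)\|^2\ge|y-\hat y|/360$. Finally, $x=\mathbf v(y)'\mathbf v(\hat y)$ lies in $[0,1]$, so $1-x^2\ge1-x=\frac12\|\mathbf v(y)-\mathbf v(\hat y)\|^2$. □

The second lemma is a form of smooth convex interpolation (Taylor et al., 2017) for a possibly infinite family.

**Lemma 2.** *Let $\eta>0$, and let $\mathcal A$ be a nonempty family of affine functions on a Euclidean space with uniformly bounded coefficients. There is a convex $h$ with $(1/\eta)$-Lipschitz gradient such that $h\ge B$ for all $B\in\mathcal A$. Moreover, $h(X)=A(X)$ and $\nabla h(X)=\nabla A$ whenever $A\in\mathcal A$ satisfies*

$$A(X)-B(X)\ge\tfrac\eta2\|\nabla A-\nabla B\|^2\qquad\text{for all }B\in\mathcal A.$$

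*Proof.* The function $h_0=\sup_{B\in\mathcal A}\big(B+\frac\eta2\|\nabla B\|^2\big)$ is finite and convex. Its Moreau envelope

$$h(X)=\min_Y\Big\{h_0(Y)+\frac1{2\eta}\|X-Y\|^2\Big\}$$

is convex with $(1/\eta)$-Lipschitz gradient (Moreau, 1965). The minimum of $B(Y)+\frac1{2\eta}\|X-Y\|^2$ over $Y$ is $B(X)-\frac\eta2\|\nabla B\|^2$, so $h\ge B$. Under the stated condition, the choice $Y=X-\eta\nabla A$ gives

$$h(X)\le\sup_{B\in\mathcal A}\Big\{B(X)+\tfrac\eta2\|\nabla A-\nabla B\|^2\Big\}\le A(X).$$

The nonnegative differentiable function $h-A$ thus vanishes at $X$, and so does its gradient. □
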